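\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Fluctuations of the SNR at the Wiener Filter Output\\ for Large Dimensional Signals and Vanishing Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $[y\ Y]$ be an $N\times(K+1)$ random matrix whose independent entries are scaled copies of a centered, proper complex random variable. The quadratic form $\beta=y^*(YY^*+\rho I)^{-1}y$ is the Signal to Noise Ratio of a Wiener receiver at noise level $\rho$. It is known to be asymptotically Gaussian when $N$ and $K$ grow at the same pace and $\rho$ is fixed. Here $\rho=\rho_K$ may be any bounded positive sequence. We assume a finite fourth moment and a variance profile bounded above and away from zero. We prove that the central limit theorem holds, with the same centering and variance, if and only if $|N-K|+K\sqrt{\rho}\to\infty$. We also find the law that replaces it. When $N/K\to1$ and $\rho\to0$, at arbitrary speeds, the distribution function of $\beta$ is uniformly close to an explicit function built from the difference of two Poisson variables.
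\end{abstract}

\section{Introduction}

A receiver observes the vector ${\bf r}=\Sigma{\bf s}+{\bf n}\in\CC^N$. The symbols $s_0,\dots,s_K$ are uncorrelated with unit power, and the noise ${\bf n}$ has covariance $\rho I_N$. Write $\Sigma=[y\ Y]$, where $y$ is the column carrying $s_0$. The Wiener (LMMSE) estimate of $s_0$ has Signal to Noise Ratio (SNR)
\[
\beta_K=y^*(YY^*+\rho I_N)^{-1}y .
\]
Multiple antenna, CDMA and MC-CDMA transmissions lead to the model
\[
\Sigma=\frac1{\sqrt K}\,[\sigma_{nk}W_{nk}]_{n=1,k=0}^{N,K},
\]
where the $W_{nk}$ are i.i.d.\ and $(\sigma_{nk}^2)$ is a deterministic variance profile. For this model, Kammoun, Kharouf, Hachem and Najim \cite{kkhn08,kkhn09} proved a Central Limit Theorem (CLT): if $\rho$ is fixed, then $\sqrt K(\beta_K-\bar\beta_K)/\Theta_K$ is asymptotically standard Gaussian, for explicit $\bar\beta_K$ and $\Theta_K$.

This result does not say how small the noise may be, for a system of a given size, before the Gaussian approximation of the outage probability fails. Nor does it say what should be used then. We answer both questions for profiles bounded above and away from zero, under a fourth moment assumption. The answers depend on the single parameter
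\[
M_K=|N-K|+K\sqrt{\rho_K}.
\]
\begin{itemize}
\item The CLT holds exactly when $M_K\to\infty$, however slowly. If $N=K$, the condition is $\rho_K\gg K^{-2}$. If $|N-K|\to\infty$, the noise may be arbitrarily small. The relative fluctuations have order $M_K^{-1/2}$.
\item When $M_K=o(K)$, the outage probability has an explicit universal approximation. It is Gaussian for large $M_K$ and non Gaussian for bounded $M_K$.
\end{itemize}

\paragraph{About the literature.}
At fixed noise level, the CLT goes back to \cite{tz} for i.i.d.\ entries and to \cite{pgz} for unequal powers. The theorem of \cite{kkhn08} is proved in \cite{kkhn09} under an eighth moment, with the remark that $4+\varepsilon$ moments suffice. It is contained in Theorem~\ref{th-clt} below. The failure of Gaussian approximations for square channels at high SNR was observed in \cite{kcm}.

Exact results exist for Gaussian entries. If the variances depend only on the column, the law of $\beta_K$ was computed by Gao, Smith and Clark \cite{gsc}. For constant variances, Fyodorov and Ossipov \cite{fo} found the hard edge law of a diagonal resolvent entry, a quantity equivalent to $\beta_K$. What is new in Theorem~\ref{th-poisson} is therefore its validity for non Gaussian entries and non separable profiles.

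For general profiles, the closest resolvent estimate is the local law of Alt, Erd\H os and Kr\"uger \cite{aek}. It holds inside the spectrum, which we do not need. Near the origin, it requires all moments and either $N=K$ or $N/K$ away from $1$, and it loses a factor $K^\varepsilon$. It therefore does not reach the threshold $M_K\to\infty$. Hard edge universality of the smallest singular values is due to Tao and Vu \cite{tv} for equal variances, and to Che and Lopatto \cite{cl} for square matrices with unequal variances. Both works assume moments of high order.

\paragraph{Borrowed ideas.}
The martingale treatment of the quadratic form follows \cite{kkhn08}. Lemma~\ref{lem-avg} is a second moment form of fluctuation averaging \cite{eky}. A trace identity is used to remove the unstable direction of the fixed point equations, as in the square case of \cite{aek}. Lemma~\ref{lem-ball} is a small ball bound of the type proved in \cite{rv15}. Lemma~\ref{lem-smin} is a weak complex analogue of the bounds of \cite{rv09,df}, and uses random rounding as in \cite{liv}. Sampling a few columns and projecting away the others is the method of \cite{tv}. With a variance profile, this method requires the isotropy of a null space (Lemma~\ref{lem-null}). We obtain it from a trace with two resolvents, a device familiar from \cite{ces}, followed by a supermartingale argument.

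\medskip
Section~\ref{sec-first} gives the assumptions and the deterministic quantities. The results are stated in Section~\ref{sec-results} and proved in Section~\ref{sec-proofs}.

\section{Deterministic Approximation of the SNR}\label{sec-first}

The dimension $N$, the profile $(\sigma_{nk}\ge0)$ and the noise level $\rho=\rho_K$ may all depend on $K$.
\begin{itemize}
\item[\bf A1.] The $W_{nk}$ are i.i.d.\ copies of a fixed variable $W$ with $\EE W=\EE W^2=0$, $\EE|W|^2=1$ and $\kappa=\EE|W|^4<\infty$.
\item[\bf A2.] The ratio $N/K$ stays in a compact subset of $(0,\infty)$. Moreover $0<\rho_K\le\rho_{\max}$ and $\sigma_{nk}\le\sigma_{\max}$.
\item[\bf A3.] For all $K$, $1\le n\le N$ and $0\le k\le K$, one has $\sigma_{nk}\ge\sigma_{\min}>0$.
\end{itemize}

\begin{proposition}[\cite{girko,hln}]\label{prop-T}
For $\rho>0$, the equations
\[
t_n=\frac1{\rho\,(1+\frac1K\sum_{k=1}^K\sigma_{nk}^2\tilde t_k)},\qquad
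\tilde t_k=\frac1{\rho\,(1+\frac1K\sum_{n=1}^N\sigma_{nk}^2t_n)}
\qquad(1\le n\le N,\ 1\le k\le K)
\]
have exactly one positive solution.
\end{proposition}

Let $T=\diag(t_1,\dots,t_N)$ and $D_k=\diag(\sigma_{1k}^2,\dots,\sigma_{Nk}^2)$, and set
\[
\bar\beta_K=\frac1K\tr D_0T,\qquad m=\rho\sum_nt_n,\qquad \tilde m=\rho\sum_k\tilde t_k,\qquad \nu=N-K .
\]
Clearing denominators and summing the equations gives $m-\tilde m=\nu$. For fixed $\rho$, the number $\bar\beta_K$ is the classical approximation of $\beta_K$. For vanishing $\rho$, it remains the natural scale.

Below, $c$ and $C$ are positive constants depending only on the data in the assumptions, and $a\asymp b$ means $cb\le a\le Cb$.

\section{SNR Fluctuations: the CLT and the Law Beyond It}\label{sec-results}

As in \cite{kkhn08}, define the $K\times K$ matrices $A$, $\Delta$ and the vector $g$ by
\[
\Delta=\diag\Big(\big(1+\tfrac1K\tr D_kT\big)^2\Big)_{k=1}^K,\qquad
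A_{kl}=\frac{\tr D_kD_lT^2}{K^2\Delta_{kk}},\qquad g_k=\frac1K\tr D_0D_kT^2,
\]
and put
\[
\Theta_K^2=(\kappa-1)\frac1K\tr D_0^2T^2+\frac1Kg^\T(I_K-A)^{-1}\Delta^{-1}g .
\]

\begin{theorem}\label{th-clt}
Assume {\bf A1}--{\bf A3}.
\begin{itemize}
\item[1)] The number $\Theta_K^2$ is well defined, and
\[
\frac{\Theta_K^2}{K\bar\beta_K^2}\asymp\frac1{M_K},\qquad
\frac{\Theta_K^2}{K\bar\beta_K^2}=\frac1{m+\tilde m}+O\Big(\frac1K\Big).
\]
\item[2)] If $M_K\to\infty$, then
\begin{equation}\label{eq-clt}
\sqrt K\,\frac{\beta_K-\bar\beta_K}{\Theta_K}\longrightarrow\mathcal N(0,1)\quad\text{in distribution.}
\end{equation}
\item[3)] If $M_K\not\to\infty$, no deterministic centering and scaling makes $\beta_K$ converge to $\mathcal N(0,1)$.
\end{itemize}
If $\rho_K$ and $\Theta_K$ stay bounded away from zero, then \eqref{eq-clt} holds under {\bf A1} and {\bf A2} alone.
\end{theorem}

For $a,b\ge0$, let $\cP(a)$ and $\cP'(b)$ be independent Poisson variables with means $a$ and $b$, and define
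\[
\Psi_\nu(a,b)=\PP\big(\cP(a)-\cP'(b)\ge\nu\big).
\]

\begin{theorem}\label{th-poisson}
Assume {\bf A1}--{\bf A3}. If $N/K\to1$ and $\rho_K\to0$, then
\[
\sup_{x>0}\Big|\,\PP(\beta_K\le x\bar\beta_K)-\Psi_{N-K}\Big(mx,\frac{\tilde m}x\Big)\Big|\longrightarrow0 .
\]
\end{theorem}

The approximation does not involve the law of $W$. It depends on the profile only through $\bar\beta_K$ and $m$. Its hypothesis holds whenever $M_K$ is bounded. Hence every sequence of models satisfying {\bf A1}--{\bf A3} has a subsequence covered by \eqref{eq-clt} or by Theorem~\ref{th-poisson}. At very low noise, the law simplifies.

\begin{corollary}\label{cor}
Assume {\bf A1}--{\bf A3}, with $\nu=N-K$ fixed and $K^2\rho_K\to0$. If $\nu\ge1$, then $\nu\beta_K/\bar\beta_K$ converges in distribution to the standard Gamma law with shape $\nu$. If $\nu\le0$, then $\tilde m\bar\beta_K/\beta_K$ converges in distribution to the standard Gamma law with shape $1-\nu$.
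\end{corollary}

\begin{remark}
For $N=K$ and $\rho_K\to0$, Theorem~\ref{th-poisson} gives
$\PP(\beta_K\le\bar\beta_K)=\frac12\big(1+e^{-2m}I_0(2m)\big)+o(1)$,
where $I_0$ is the modified Bessel function and $m\asymp K\sqrt{\rho_K}$. The Gaussian approximation predicts $\frac12$.
\end{remark}

\begin{remark}
Assumption {\bf A3} cannot simply be dropped when $\rho_K\to0$. Take a block diagonal profile with two blocks of ones. The first has $n$ rows and contains user $0$ and $n$ interferers. The second has $2n$ rows and $n$ interferers. Then $M_K\ge n$, but $\beta_K$ depends only on the first block. For $\rho_K=K^{-2}$, part 3) applied to that block excludes a Gaussian limit.
\end{remark}

\section{Proofs}\label{sec-proofs}

We assume {\bf A1}--{\bf A3} unless stated otherwise, and we drop the index $K$. The Frobenius norm is $\|\cdot\|_F$, and $O_P$ denotes boundedness in probability.

Put $X=\sqrt K\,Y=[x_1\cdots x_K]$, $x_0=\sqrt K\,y$ and $r=K\rho$. Then
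\[
\beta=x_0^*Qx_0,\qquad Q=(XX^*+r)^{-1},\qquad M=|\nu|+\sqrt{Kr}\le CK .
\]
For $u>0$, let $P_u=u(XX^*+u)^{-1}$ and $\tilde P_u=u(X^*X+u)^{-1}$. These matrices lie between $0$ and $I$ and increase with $u$. A superscript $(k)$ indicates that column $k$ has been removed from $X$. The difference $P_u^{(k)}-P_u$ is nonnegative, with rank and norm at most one. We use the identities
\begin{equation}\label{eq-schur}
\tr P_u-\tr\tilde P_u=\nu,\qquad [\tilde P_u]_{kk}=\frac u{u+x_k^*P_u^{(k)}x_k}.
\end{equation}
If $w$ has i.i.d.\ entries distributed as $W$ and $H$ is deterministic and Hermitian, then
\begin{equation}\label{eq-var}
\var(w^*Hw)=\tr H^2+(\kappa-2)\sum_nH_{nn}^2\le C\|H\|_F^2 .
\end{equation}
The matrix $X^*$ satisfies the same assumptions as $X$, with the same $r$ and with $M$ changed by a bounded factor. Statements about columns therefore hold for rows \emph{by transposition}.

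\subsection{The deterministic equations}

We index vectors of length $N+K$ by the disjoint union of the row indices $n$ and the column indices $k\ge1$. These are the two \emph{sides}, and $i,j$ denote arbitrary indices. Let $\chi_n=1$ and $\chi_k=-1$.

We also need $XX^*+\diag(r_n)$ in place of $XX^*+r$. The associated equations are
\begin{equation}\label{eq-sys}
r_n\tau_n+\sum_k\sigma_{nk}^2\tau_np_k=1,\qquad p_k+\sum_n\sigma_{nk}^2\tau_np_k=1 .
\end{equation}
For $r_n=r$, the solution is $\tau_n=t_n/K$, $p_k=\rho\tilde t_k$. Put $p_n=r_n\tau_n$. Let $B$ be the symmetric matrix with $B_{nk}=B_{kn}=\sigma_{nk}^2\tau_np_k$ and with zero entries within each side. Then \eqref{eq-sys} reads $p+B\one=\one$, and $\cL=I+B$ satisfies
\[
(\cL a)_i=p_ia_i+\sum_jB_{ij}(a_i+a_j).
\]
In particular, $\cL$ is positive definite. In the variables $(\log\tau_n,\log p_k)$, system \eqref{eq-sys} is the critical point equation of the strictly convex and coercive function
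\[
\sum_n(r_n\tau_n-\log\tau_n)+\sum_k(p_k-\log p_k)+\sum_{n,k}\sigma_{nk}^2\tau_np_k .
\]
Its Hessian at the critical point is $\cL$. The solution is therefore unique and smooth in $(r_n)$.

Suppose that all the $r_n$ are comparable to one number $r'\le CK$. Multiplying row $n$ of $X$ by $\sqrt{r'/r_n}$ gives a model with scalar parameter $r'$ that satisfies our assumptions. It has the same $p$, the same $B$, and the same ratios $[(XX^*+\diag(r_n))^{-1}]_{nn}/\tau_n$. We call this \emph{rescaling}. Unless stated otherwise, $r_n=r$.

Define $\lambda=r$ if $N\ge K$, and $\lambda=M^2/K$ if $N<K$. In both cases $r\le\lambda\le M^2/K$.

\begin{lemma}\label{lem-size}
One has
\[
\tau_n\asymp\frac M{K\lambda},\quad p_k\asymp\frac\lambda M,\quad B_{nk}\asymp\frac1K,\quad \|p\|_\infty\le\frac{CM}K,\quad m+\tilde m\asymp M,\quad m\tilde m\asymp Kr .
\]
\end{lemma}

\begin{proof}
Let $N\ge K$ and $L=\sqrt{Kr}$, so that $r\le CL$. The equations give $p_k\asymp r/(r+m)$ and $p_n\asymp r/(r+\tilde m)$. Hence $\tilde m(r+m)\asymp L^2$. Since $m\ge\tilde m$, we get $m\ge cL$, and then $\tilde m\asymp L^2/m\le CL$. Thus $m=\tilde m+\nu\asymp M$, $p_n\asymp M/K$ and $p_k\asymp r/M$. For $N<K$, exchange the two sides. All the claims follow.
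\end{proof}

\begin{lemma}\label{lem-stab}
Let $B'$ be symmetric, zero within each side, with $B'_{nk}\asymp1/K$. Let $0\le p'_i\le C$, and put $(\cL'a)_i=p'_ia_i+\sum_jB'_{ij}(a_i+a_j)$. Let $\pi$ be a probability vector with $\pi_i\le C/K$. For real $a$ and $\bar a=\sum_i\pi_i\chi_ia_i$,
\begin{equation}\label{eq-stab1}
\|a-\bar a\chi\|_\infty\le C\big(\|\cL'a\|_\infty+|\bar a|\,\|p'\|_\infty\big).
\end{equation}
If moreover $p'_i\asymp p_i$, then
\begin{equation}\label{eq-stab2}
\|a\|_\infty\le C\big(\|\cL'a\|_\infty+M^{-1}|\chi^\T\cL'a|\big),\qquad\text{where }\ \chi^\T\cL'a=\sum_i\chi_ip'_ia_i .
\end{equation}
\end{lemma}

\begin{proof}
Since $(\cL'\chi)_i=\chi_ip'_i$, it suffices to prove \eqref{eq-stab1} when $\bar a=0$. Put $b_i=\chi_ia_i$ and $b_*=N^{-1}\sum_nb_n$. Then
\[
a^\T\cL'a\ge\frac cK\sum_{n,k}(b_n-b_k)^2\ge c\|b-b_*\one\|^2 .
\]
Also $|b_*|=|\sum_i\pi_i(b_i-b_*)|\le CK^{-1/2}\|b-b_*\one\|$. Hence $\|a\|^2\le Ca^\T\cL'a$, which gives $\|a\|\le C\sqrt K\|\cL'a\|_\infty$. Finally,
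\[
c|a_i|\le|(\cL'a)_i|+|(B'a)_i|\le\|\cL'a\|_\infty+CK^{-1/2}\|a\|.
\]
This proves \eqref{eq-stab1}. For \eqref{eq-stab2}, take $\pi$ proportional to $p'$ and use Lemma~\ref{lem-size}.
\end{proof}

For $\theta\in[0,1]$, consider \eqref{eq-sys} with $r_n=r+\theta\lambda\sigma_{n0}^2$, and set
\[
h_n(\theta)=\lambda\sigma_{n0}^2\tau_n(\theta),\qquad h_k(\theta)=0,\qquad \bar f(\theta)=\sum_nh_n(\theta).
\]
After rescaling with $r'=r+\theta\lambda$, the parameters $M$ and $\lambda$ change by bounded factors. Thus $h_n(\theta)\asymp M/K$, and $\bar f(0)=\lambda\bar\beta\asymp M$.

\begin{lemma}\label{lem-theta}
On $[0,1]$, one has $|\bar f'|+|\bar f''|\le CM$. Moreover,
\begin{equation}\label{eq-theta}
\lambda^2\Theta^2/K=-\bar f'(0)+(\kappa-2)\|h(0)\|^2\asymp M,
\end{equation}
and part 1) of Theorem~\ref{th-clt} holds.
\end{lemma}

\begin{proof}
Let $a=(\log\tau_n,\log p_k)$, and let dots denote derivatives in $\theta$. Differentiating \eqref{eq-sys} gives
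\[
\cL\dot a=-h,\qquad (\cL\ddot a)_i=-2h_i\dot a_i-p_i\dot a_i^2-\sum_jB_{ij}(\dot a_i+\dot a_j)^2 .
\]
By symmetry of $B$, the last term contributes nothing to $\chi^\T\cL\ddot a$. Two applications of \eqref{eq-stab2} give $\|\dot a\|_\infty+\|\ddot a\|_\infty\le C$. This bounds $\bar f'=-h^\T\cL^{-1}h$ and $\bar f''=\sum_nh_n(\ddot a_n+\dot a_n^2)$.

Now let $\theta=0$. Let $B_0$ be the $N\times K$ block of $B$, let $\Lambda=\diag(p_k)$, and view $h$ as a vector of length $N$ when it multiplies $B_0$. The definitions give
\[
A=\Lambda B_0^\T B_0\Lambda^{-1},\qquad \Delta^{-1}=\Lambda^2,\qquad g=(K/\lambda)\Lambda^{-1}B_0^\T h .
\]
The matrix $I-B_0^\T B_0$ is a Schur complement of $\cL$, so it is positive definite. Hence $\Theta^2$ is well defined, and
\[
\lambda^2\Theta^2/K=(\kappa-1)\|h\|^2+h^\T B_0(I-B_0^\T B_0)^{-1}B_0^\T h=(\kappa-2)\|h\|^2+h^\T\cL^{-1}h .
\]
This is at most $CM$. By the Cauchy--Schwarz inequality, it is at least
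\[
\frac{(\one^\T B_0^\T h)^2}{\one^\T(I-B_0^\T B_0)\one}\ge\frac{cM^2}{K-\sum_n(1-p_n)^2}\ge\frac{cM^2}{m+\tilde m}\ge cM .
\]
Finally, apply \eqref{eq-stab1} to $\cL^{-1}h$, with $\pi=p/(m+\tilde m)$. This gives $(\cL^{-1}h)_n=\bar f(0)/(m+\tilde m)+O(M/K)$. Therefore $\lambda^2\Theta^2/K=\bar f(0)^2/(m+\tilde m)+O(M^2/K)$. Dividing by $\bar f(0)^2=\lambda^2\bar\beta^2$ proves part 1).
\end{proof}

\subsection{A priori bounds}

Since $M$ may grow arbitrarily slowly, union bounds over rows or columns are not available. We control averages instead.

\begin{lemma}\label{lem-avg}
Let $u>0$, and let $\varphi:[0,1]\to\mathbb R$ be $C$-Lipschitz with $\varphi(0)=0$. Put $F_k=\varphi(P_u^{(k)})$ and $\zeta_k=x_k^*F_kx_k-\tr D_kF_k$. For deterministic real $v_k$ with $|v_k|\le1$,
\[
\EE\Big|\frac1K\sum_kv_k\zeta_k\Big|^2\le C .
\]
\end{lemma}

\begin{proof}
For Hermitian matrices, $\|\varphi(H)-\varphi(H')\|_F\le C\|H-H'\|_F$, as one sees by expanding in the two eigenbases. For $l\ne k$, let $\zeta_k^{(l)}$ be defined like $\zeta_k$, with column $l$ removed as well. By \eqref{eq-var}, $\EE|\zeta_k-\zeta_k^{(l)}|^2\le C$ and $\EE\zeta_k^2\le CK$. The variables $\zeta_k$ and $\zeta_k^{(l)}$ are centered with respect to $x_k$, and the second does not depend on $x_l$. Hence
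\[
\EE\zeta_k\zeta_l=\EE(\zeta_k-\zeta_k^{(l)})(\zeta_l-\zeta_l^{(k)})=O(1).
\]
Expanding the square concludes the proof.
\end{proof}

\begin{lemma}\label{lem-ball}
Let $\xi$ have independent centered entries with $\EE|\xi_n|^2\ge c$ and $\EE|\xi_n|^4\le C$. There are $c',C'>0$, depending only on these bounds, such that for every deterministic $0\le H\le I$,
\[
\PP(\xi^*H\xi\le c'\tr H)\le C'e^{-c'\tr H}.
\]
\end{lemma}

\begin{proof}
Take independent copies $\xi',\xi''$ and independent uniform signs $\epsilon_n$. Put $\xi^\pm=(\xi'\pm\xi'')/2$. We may realize $\xi$ as $\xi_n=\xi_n^++\epsilon_n\xi_n^-$. Choose a constant $R$ such that $\EE|\xi_n^-|^21_{|\xi_n^-|\le R}\ge c/4$. By Chernoff's bound,
\[
V=\sum_nH_{nn}|\xi_n^-|^21_{|\xi_n^-|\le R}\ge(c/8)\tr H
\]
except on an event of probability exponentially small in $\tr H$.

Condition on $\xi',\xi''$ and on the signs with $|\xi_n^-|>R$. As a function of the remaining signs, $\phi=\|H^{1/2}\xi\|$ is convex and $R$-Lipschitz, and $\EE\phi^2\ge V$. Talagrand's inequality \cite{tal} gives $\PP(|\phi-\operatorname{med}\phi|\ge t)\le4e^{-t^2/(16R^2)}$. Thus $\operatorname{med}\phi\ge\sqrt V-CR$, and $\PP(\phi\le\sqrt V/2)$ is exponentially small in $V$.
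\end{proof}

\begin{lemma}\label{lem-deloc}
Let $L\ge\max(1,|\nu|)$ and $V_k=(K/L)[\tilde P_{L^2/K}]_{kk}$. There is a constant $C_1\ge1$ such that, with probability at least $1-C/L^2$,
\[
\frac1K\sum_kV_k^2\,1_{V_k>C_1}\le\frac1{L^2}.
\]
\end{lemma}

\begin{proof}
Let $\ell=2^jL\le K$ with $j\ge0$, and let $u=\ell^2/K\le\ell$. Take $\varphi(v)=v$ in Lemma~\ref{lem-avg}, and put $\bar\zeta=K^{-1}\sum_k\zeta_k$. By \eqref{eq-schur} and Jensen's inequality,
\[
\tr\tilde P_u\,\big(u+\sigma_{\max}^2(\tr\tilde P_u+\nu+1)+\bar\zeta\big)\ge\ell^2 .
\]
With probability at least $1-C/\ell^2$ we have $|\bar\zeta|\le\ell$, and then $\tr\tilde P_u\ge c\ell$. By transposition, the same bound holds for $\tr P_u$. Let $\mathcal G$ be the event that $\tr P_u\ge c\ell$ for all these values of $\ell$. Then $\PP(\mathcal G^c)\le C/L^2$.

On $\mathcal G$ we have $\tr P_u^{(k)}\ge c\ell$, a condition which does not involve $x_k$. By Lemma~\ref{lem-ball}, for a suitable $C_1$,
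\[
\PP\big(\mathcal G,\ x_k^*P_u^{(k)}x_k<\ell/C_1\big)\le Ce^{-c\ell}.
\]
Using \eqref{eq-schur} and $\tilde P_{L^2/K}\le\tilde P_u$, we get $\PP(\mathcal G,\ V_k>2^jC_1)\le Ce^{-c2^jL}$. This also holds when $2^jL>K$, because $V_k\le K/L$. Summing over $j$ gives $\EE[V_k^21_{V_k>C_1}1_{\mathcal G}]\le Ce^{-cL}$. Markov's inequality concludes the proof.
\end{proof}

\begin{lemma}\label{lem-smin}
If $\nu\ge1$, then $X^*X\ge c\nu^2/K$ with probability at least $1-C/\nu^2$.
\end{lemma}

\begin{proof}
We may assume that $\nu$ is large. Let $S$ contain each column index independently with probability $\varepsilon\nu/K$, independently of $X$. We first show that, for small constants $\varepsilon$ and $c_1$, with probability at least $1-C/\nu^2$,
\begin{equation}\label{eq-tall}
\|Xa\|^2\ge c_1\nu\|a_S\|^2\qquad\text{for all }a\in\CC^K .
\end{equation}
Except with probability $2e^{-\varepsilon\nu/8}$, the cardinality $s=|S|$ lies in $[\varepsilon\nu/2,2\varepsilon\nu]$. Condition on such an $S$ and on the columns outside $S$. Choose an orthogonal projector $\Pi$ of rank $\nu$ that annihilates these columns, and put $\Gamma=\Pi X_S$. Then $\|Xa\|\ge\|\Gamma a_S\|$. By \eqref{eq-var} and Chebyshev's inequality, $\|\Gamma\|_F^2\le2\sigma_{\max}^2s\nu$ except with probability $C/(s\nu)$.

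For $\delta\le1/4$, let $\mathcal Z$ be the set of points $b\in(\delta/\sqrt s)(\mathbb Z+\mathrm i\mathbb Z)^s$ with $1/2\le\|b\|\le2$. A volume bound gives $|\mathcal Z|\le(C/\delta)^{2s}$. Given a unit vector $a\in\CC^s$, round its real coordinates to adjacent lattice values, independently and without bias. The result $b$ lies in $\mathcal Z$, and the mean of $\|\Gamma(b-a)\|^2$ is at most $\delta^2\|\Gamma\|_F^2/s$. So some $b\in\mathcal Z$ satisfies $\|\Gamma(b-a)\|\le C\delta\sqrt\nu$. On the other hand, for each $b\in\mathcal Z$, Lemma~\ref{lem-ball} with $\xi=X_Sb$ gives $\|\Gamma b\|\ge c\sqrt\nu$ except with probability $Ce^{-c\nu}$. Choose $\delta$ small, then $\varepsilon$ small, and take a union bound over $\mathcal Z$. This proves \eqref{eq-tall}.

Let $\mu$ be the least eigenvalue of $X^*X$, with unit eigenvector $v$. Let $\mathcal F$ be the event that $\mu<c_1\varepsilon\nu^2/(4K)$ and that the bound of Lemma~\ref{lem-deloc} holds with $L=\nu$. On $\mathcal F$, we have $|v_k|^2\le2\nu V_k/K$. Hence the indices with $V_k>C_1$ carry mass at most $2/\nu\le1/2$. Given $X$ in $\mathcal F$, the variable $Z=\sum_{k\in S,\,V_k\le C_1}|v_k|^2$ therefore satisfies
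\[
\EE Z\ge\frac{\varepsilon\nu}{2K},\qquad \var Z\le\frac{2C_1\nu}K\,\EE Z .
\]
By the Paley--Zygmund inequality, $Z\ge\varepsilon\nu/(4K)$ with conditional probability at least a constant. In that case \eqref{eq-tall} fails for $a=v$. Thus $\PP(\mathcal F)\le C/\nu^2$.
\end{proof}

\subsection{The diagonal of the resolvent}

Put $q_n=[P_r]_{nn}/p_n=Q_{nn}/\tau_n$ and $q_k=[\tilde P_r]_{kk}/p_k$. Let $\delta=q-\one$, and write $\langle a\rangle=K^{-1}\sum_ia_i$. Products of vectors are taken entrywise.

\begin{proposition}\label{prop-local}
If $M\to\infty$, then $\langle\delta^2\rangle=O_P(1/M)$. Moreover, $\langle v\delta\rangle=O_P(1/M)$ for any deterministic real vectors $v$ with $\|v\|_\infty\le C$.
\end{proposition}

\begin{proof}
\emph{Step 1: an approximate equation.} There is a constant $C_0$ such that
\begin{equation}\label{eq-norm}
\PP(\|\lambda Q\|>C_0)\le\PP(\|\lambda Q^{(k)}\|>C_0)\le C/M^2\qquad\text{for every }k .
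\end{equation}
Indeed, if $N\ge K$ or $\sqrt{Kr}\ge M/2$, then $\lambda\le4r$ and there is nothing to prove. Otherwise $K-N\ge M/2$, and we apply Lemma~\ref{lem-smin} to $X^{(k)*}$.

Take $L=M$ in Lemma~\ref{lem-deloc}. With probability tending to one, $q_k\le CV_k$ for all $k$. For $N\le K$, this follows from $p_k\asymp M/K$ and $r\le M^2/K$. For $N>K$, the transposed form of \eqref{eq-norm} gives $X^*X+r\ge cM^2/K$. Hence $\tilde P_r\le C(Kr/M^2)\tilde P_{M^2/K}$, and we use $p_k\asymp r/M$.

Call $k$ \emph{good} if $V_k\le C_1$ and $\|\lambda Q^{(k)}\|\le C_0$, and \emph{bad} otherwise. Define good and bad rows by transposition. With probability tending to one, $q_i\le C$ for all good $i$. By Lemma~\ref{lem-deloc} and \eqref{eq-norm},
\begin{equation}\label{eq-bad}
\langle(1+q^2)1_{\rm bad}\rangle=O_P(M^{-2}).
\end{equation}

Let $F_k=\min(\lambda Q^{(k)},C_0)$, in the sense of functional calculus. Then $F_k=\varphi(P_\lambda^{(k)})$, where
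\[
\varphi(v)=\min\Big(\frac v{1-(1-r/\lambda)v},\,C_0\Big)
\]
is $(1+C_0)^2$-Lipschitz on $[0,1]$. Let $\zeta_k$ be as in Lemma~\ref{lem-avg}, and put $z_k=p_k\zeta_k/\lambda$. Recall that $p_k/\lambda\asymp1/M$. Define $z_n$ by transposition. With probability tending to one, for all $k$,
\[
\tr F_k^2\le C\tr P_\lambda^{(k)}\le C(1+|\nu|+\tr\tilde P_{M^2/K})\le CM .
\]
By \eqref{eq-var}, $\EE[\zeta_k^21_{\tr F_k^2\le CM}]\le C'M$. Together with Lemma~\ref{lem-avg}, this gives
\begin{equation}\label{eq-z}
\langle z^2\rangle=O_P(1/M),\qquad \langle\psi z\rangle=O_P(1/M)\quad\text{for bounded deterministic }\psi .
\end{equation}

We have $1/q_k=p_k(1+x_k^*Q^{(k)}x_k)$ and $(Bq)_k=p_k\tr D_kQ$. For good $k$, we have $F_k=\lambda Q^{(k)}$, and $\lambda(Q^{(k)}-Q)$ has rank at most one and norm at most $C_0$. Therefore
\begin{equation}\label{eq-approx}
1/q_i=p_i+(Bq)_i+z_i+O(1/M)\qquad\text{for good }i .
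\end{equation}
Finally, \eqref{eq-schur} and $m-\tilde m=\nu$ give the exact constraint
\begin{equation}\label{eq-constraint}
\sum_i\chi_ip_i\delta_i=0 .
\end{equation}

\emph{Step 2: the quadratic bound.} Put $\hat q_i=1/(p_i+(Bq)_i)$. The following holds with probability tending to one. First, $\langle q\rangle\le C$, so $\hat q_i\ge c$ for all $i$. Second, at least half of the indices of each side are good and satisfy $|z_i|\le1$. For these indices, \eqref{eq-approx} gives $q_i\ge c$. Hence $(Bq)_i\ge c$ and $\hat q_i\le C$ for all $i$.

By \eqref{eq-bad}--\eqref{eq-approx}, the number $e=\langle(q-\hat q)^2\rangle^{1/2}$ is $O_P(M^{-1/2})$. Moreover, $\hat q_i(p_i+(B\hat q)_i)=1+O(e)$ uniformly in $i$. Put $a=\log\hat q$ and $\eta(t)=(\exp t-1)/t$, and define
\[
p'_i=p_i\,\eta(a_i)\asymp p_i,\qquad B'_{ij}=B_{ij}\,\eta(a_i+a_j)\asymp B_{ij}.
\]
Subtracting $p+B\one=\one$ gives $\|\cL'a\|_\infty\le Ce$. By \eqref{eq-constraint},
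\[
\Big|\sum_i\chi_ip'_ia_i\Big|=\Big|\sum_i\chi_ip_i(\hat q_i-q_i)\Big|\le CMe .
\]
Now \eqref{eq-stab2} gives $\|a\|_\infty\le Ce$. Hence $\langle\delta^2\rangle=O_P(1/M)$ and $\|B\delta\|_\infty=O_P(M^{-1/2})$.

\emph{Step 3: linear statistics.} Multiplying \eqref{eq-approx} by $q_i$, we find for good $i$
\[
(\cL\delta)_i+z_i=-\delta_i\big((B\delta)_i+z_i\big)+O(1/M).
\]
Apply the Cauchy--Schwarz inequality, using \eqref{eq-bad} for the bad indices. This gives $\langle|\cL\delta+z|\rangle=O_P(1/M)$.

Let $v'=v-\frac{\chi^\T v}{m+\tilde m}\,\chi p$. Then $\|v'\|_\infty\le C$ and $\chi^\T v'=0$. By \eqref{eq-stab2}, $\psi=\cL^{-1}v'$ is bounded. By \eqref{eq-constraint} and \eqref{eq-z},
\[
\langle v\delta\rangle=\langle v'\delta\rangle=\langle\psi\,\cL\delta\rangle=-\langle\psi z\rangle+O_P(1/M)=O_P(1/M).\qedhere
\]
\end{proof}

\subsection{Proof of the CLT}

\begin{lemma}\label{lem-quad}
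Let $w$ have i.i.d.\ entries distributed as $W$. Let $H$ run through a sequence of deterministic Hermitian matrices with $\|H\|\to0$, $\|H\|_F\le C$ and $\var(w^*Hw)\to1$. Then $w^*Hw-\tr H\to\mathcal N(0,1)$ in distribution.
\end{lemma}

\begin{proof}
Let $H_-$ be the strictly lower triangular part of $H$. We first show that $\|H_-\|\to0$. When $\|H\|\le\varepsilon$, cut $\{1,\dots,N\}$ into $J\le1+C^2/\varepsilon^2$ intervals, such that the rows of $H$ in each interval have total squared norm at most $2\varepsilon^2$. The block diagonal part of $H_-$ has norm at most $\sqrt2\varepsilon$. The remainder is a sum of at most $J$ submatrices of $H$. Hence $\|H_-\|\le\sqrt2\varepsilon+J\|H\|$, which proves the claim.

Put $b=H_-w$. Then $w^*Hw-\tr H$ is the sum of the martingale differences
\[
H_{nn}(|w_n|^2-1)+2\operatorname{Re}(\bar w_nb_n).
\]
Their conditional variances add up to
\[
(\kappa-1)\sum_nH_{nn}^2+2\|H_-w\|^2+4\operatorname{Re}\Big(\EE[\bar W|W|^2]\sum_nH_{nn}b_n\Big).
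\]
This sum has mean $\var(w^*Hw)$ and variance at most $C\|H_-\|^2$, so it tends to $1$ in probability. The diagonal terms satisfy Lindeberg's condition because $\kappa<\infty$ and $\max_n|H_{nn}|\to0$. The other terms satisfy it because $\sum_n\EE|w_nb_n|^4\le C\|H\|^2\|H\|_F^2\to0$. These are the hypotheses of the martingale CLT \cite[Th.~35.12]{bil}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-clt}, part 2)]
Let $H=\lambda D_0^{1/2}QD_0^{1/2}$, with eigenvalues $\mu_j$, and let $w=(W_{n0})_n$. Then $\lambda\beta=w^*Hw$. Define
\[
f(\theta)=\sum_j\frac{\mu_j}{1+\theta\mu_j}=\lambda\tr D_0(XX^*+r+\theta\lambda D_0)^{-1}.
\]
By rescaling and Proposition~\ref{prop-local}, $f(\theta)=\bar f(\theta)+O_P(1)$ along any deterministic sequence $\theta\in[0,1]$. Take $\theta=M^{-1/2}$. Since $|\bar f''|\le CM$,
\[
\sum_j\frac{2\theta^2\mu_j^3}{(1+\theta\mu_j)(1+2\theta\mu_j)}=f(0)-2f(\theta)+f(2\theta)=O_P(1).
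\]
An eigenvalue $\mu_j\ge1/\theta$ would contribute at least $\sqrt M/3$. With probability tending to one there is no such eigenvalue, and it follows that $\tr H^3=O_P(M)$. In particular $\|H\|=O_P(M^{1/3})$, and
\[
\tr H^2=\frac{f(0)-f(\theta)}\theta+O(\theta\tr H^3)=-\bar f'(0)+O_P(\sqrt M).
\]
Since $H_{nn}=h_n(0)q_n$, Proposition~\ref{prop-local} also gives $\sum_nH_{nn}^2=\|h(0)\|^2+O_P(\sqrt M)$.

Put $\varsigma^2=\lambda^2\Theta^2/K\asymp M$. By \eqref{eq-var} and \eqref{eq-theta}, $\var(w^*Hw\mid X)=\varsigma^2+O_P(\sqrt M)$. Every subsequence thus has a further subsequence along which $H/\varsigma$ almost surely satisfies the hypotheses of Lemma~\ref{lem-quad}. Conditioning on $X$, we get $(w^*Hw-\tr H)/\varsigma\to\mathcal N(0,1)$. Finally, $\tr H-\lambda\bar\beta=f(0)-\bar f(0)=O_P(1)$, which is negligible with respect to $\varsigma$.
\end{proof}

\begin{proof}[Proof of the last assertion of Theorem~\ref{th-clt}]
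Drop {\bf A3}, and assume $\rho\ge c$ and $\Theta\ge c$. Then $M\asymp r\asymp\lambda\asymp K$. System \eqref{eq-sys} gives $p_i\asymp1$, $\tau_n\asymp1/K$ and $B_{nk}\le C/K$. The same holds for $r_n=r+\theta\lambda\sigma_{n0}^2\asymp r$.

Inequality \eqref{eq-stab2} now holds because $\cL'$ is diagonally dominant with margin $p'_i\ge c$. The derivative bounds and the identity of Lemma~\ref{lem-theta} follow as before. The lower bound in \eqref{eq-theta} is the assumption $\Theta\ge c$.

In the proof of Proposition~\ref{prop-local}, Lemmas~\ref{lem-ball}--\ref{lem-smin} and the lower bound on $B$ are no longer needed. Indeed, the bounds $q_i\le1/p_i$, $c\le\hat q_i\le1/p_i$, $\|\lambda Q^{(k)}\|\le C_0$ and $\tr F_k^2\le CM$ hold deterministically, so every index may be declared good. The remaining steps, and the proof of part 2), do not use {\bf A3}.
\end{proof}

\subsection{Isotropy of a null space}

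In this subsection, $M$ is bounded and $\nu$ is constant. Put $\pi_n=p_n/m\asymp1/K$.

\begin{lemma}\label{lem-null}
Fix an integer $d\ge\max(1,\nu)$, and let $S\subset\{1,\dots,K\}$ be deterministic with $|S|=d-\nu$. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the $N-d$ columns of $X$ outside $S$, and let $\mathcal E=\{\rank\Pi=d\}$. For deterministic real diagonal matrices $D$ of bounded norm,
\[
1_{\mathcal E}\Big\|\Pi D\Pi-\Big(\sum_n\pi_nD_{nn}\Big)\Pi\Big\|_F\to0,\qquad 1_{\mathcal E}\sum_n\Pi_{nn}^2\to0\qquad\text{in probability.}
\]
\end{lemma}

\begin{proof}
We may assume that $\sum_n\pi_nD_{nn}=0$ and $\|D\|\le1/2$. Remove from $X$ the columns in $S$ and $\ell=\lfloor\sqrt K\rfloor$ further columns, and call the result $X^\circ$.

\emph{Step 1: a bound on the larger null space.} Put
\[
Q_0=(X^\circ X^{\circ*}+I)^{-1},\qquad Q_1=(X^\circ X^{\circ*}+I+D)^{-1}.
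\]
Let $\tau^\circ,p^\circ,B^\circ$ be given by \eqref{eq-sys} for either of these two models. Each has $M^\circ\asymp\sqrt K$ and $\tau_n^\circ\asymp K^{-1/2}$. On the index set of $X^\circ$, both $B$ and $B^\circ$ have entries of order $1/K$ between the sides, and row sums $1+O(K^{-1/2})$. Moreover,
\[
B^\circ_{nk}=B_{nk}\exp(a_n+a_k),\qquad a_n=\log(\tau_n^\circ/\tau_n),\quad a_k=\log(p_k^\circ/p_k).
\]
Subtract the row sums, and apply \eqref{eq-stab1} with $p'=0$, $B'_{ij}=B_{ij}\,\eta(a_i+a_j)$ and the uniform probability vector. We find that $a_n$ is constant in $n$, up to $O(K^{-1/2})$. Thus $\tau_n^\circ=\alpha\pi_n(1+O(K^{-1/2}))$ with $\alpha\asymp\sqrt K$, and $\sum_nD_{nn}\tau_n^\circ=O(1)$.

Proposition~\ref{prop-local} now shows that $\tr DQ_0$ and $\tr DQ_1$ are $O_P(1)$. So is their difference, which equals $\tr DQ_0DQ_1$. Let $\Pi_0$ be the projector onto $\ker X^{\circ*}$. Since $Q_1\ge\frac23Q_0$ and $Q_0\ge\Pi_0$, the matrix $E=(\Pi_0D\Pi_0)^2$ satisfies $\tr E=O_P(1)$.

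\emph{Step 2: putting the columns back.} Restore the $\ell$ columns one at a time. Let $\Pi_j$ be the null space projector after $j$ steps, so that $\Pi_\ell=\Pi$. If $x$ is the next column, then $\Pi_j-\Pi_{j+1}=\Pi_jxx^*\Pi_j/\|\Pi_jx\|^2$, with $0/0=0$. For any vector $v$, the Cauchy--Schwarz inequality gives
\[
\EE_x\frac{|v^*\Pi_jx|^2}{\|\Pi_jx\|^2}\ge\frac{(\EE_x|v^*\Pi_jx|)^2}{\EE_x\|\Pi_jx\|^2}\ge\frac{c\|\Pi_jv\|^2}{\rank\Pi_j}.
\]
The last step uses $(\EE|Z|)^2\ge(\EE|Z|^2)^3/\EE|Z|^4$. Apply this to the eigenvectors of $E$. The events $\{\rank\Pi_j=d+\ell-j\}$ decrease with $j$, so $\Phi_j=\tr(E\Pi_j)1_{\rank\Pi_j=d+\ell-j}$ satisfies
\[
\EE_x\Phi_{j+1}\le\Big(1-\frac c{d+\ell-j}\Big)\Phi_j .
\]
The product of these factors tends to zero, and $\Phi_0=O_P(1)$. Hence $\Phi_\ell\to0$ in probability. Since $\Pi\le\Pi_0$, we have $1_{\mathcal E}\|\Pi D\Pi\|_F^2\le\Phi_\ell$. This proves the first claim.

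The quantity in the first claim is bounded, and the sequence $D$ was arbitrary. The convergence therefore holds in $L^2$, uniformly over $\|D\|\le1$. Average its square over $D$ with independent uniform signs on the diagonal. Since $\EE_D\|\Pi D\Pi\|_F^2=\sum_n\Pi_{nn}^2$ and $\EE_D(\sum_n\pi_nD_{nn})^2\le C/K$, the second claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th-poisson}}

Put $F(x)=\Psi_\nu(mx,\tilde m/x)$, a continuous distribution function on $(0,\infty)$. The hypothesis says that $M=o(K)$. By passing to subsequences, it suffices to treat two cases: $M\to\infty$, and $M$ bounded with $\nu$ constant.

In the first case, fix $t\in\mathbb R$ and let $x=1+t/\sqrt{m+\tilde m}$. By parts 1) and 2) of Theorem~\ref{th-clt}, $\PP(\beta\le x\bar\beta)$ tends to the standard Gaussian distribution function at $t$. The variable $\cP(mx)-\cP'(\tilde m/x)$ has mean $\nu+t\sqrt{m+\tilde m}+O(1)$ and variance equivalent to $m+\tilde m$. So $F(x)$ has the same limit. Monotonicity makes the convergence uniform.

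We turn to the second case, where $r\le C/K$ and $m\tilde m\le C$. We use the formula of Gao, Smith and Clark \cite{gsc}, written in probabilistic form. Let $\xi_0,\xi_1,\dots$ be finitely many independent standard complex Gaussian vectors in $\CC^d$, and let $v_k,r,t>0$. Then
\begin{equation}\label{eq-gsc}
\PP\Big(v_0\,\xi_0^*\Big(\sum_{k\ge1}v_k\xi_k\xi_k^*+r\Big)^{-1}\xi_0\le t\Big)=\PP\Big(\cP(rt/v_0)+\sum_{k\ge1}J_k\ge d\Big).
\end{equation}
Here the $J_k$ are Bernoulli variables with means $tv_k/(v_0+tv_k)$, and all the variables on the right are independent.

\medskip\noindent\emph{Step 1: sampling the interferers.}
Let $Z=[x_0\ X]$ and $G=r(Z^*Z+r)^{-1}$, so that $G_{00}=1/(1+\beta)$. Apply Lemma~\ref{lem-deloc} to $Z$, with a large constant $L$. By monotonicity in $u$, $K\sum_kG_{kk}^2\le CL^2$ with probability at least $1-C/L^2$. Thus $K\sum_kG_{kk}^2=O_P(1)$.

Fix $s\ge1$ and $\varepsilon\in(0,1/4)$. Let $S$ contain each index $1\le k\le K$ independently with probability $s/K$, independently of $Z$. Let $\Omega$ be diagonal, with $\Omega_{00}=1$ and $\Omega_{kk}=(K/s)1_{k\in S}$. Then
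\[
\EE\big[\|G^{1/2}(\Omega-I)G^{1/2}\|_F^2\mid Z\big]\le\frac Ks\sum_kG_{kk}^2 .
\]
Hence the event
\[
\mathcal A=\big\{(1-\varepsilon)G^{-1}\le\Omega+r^{-1}Z^*Z\le(1+\varepsilon)G^{-1}\big\}
\]
satisfies $\lim_{s\to\infty}\limsup_K\PP(\mathcal A^c)=0$.

Let $1+\beta^S$ be the minimum of $a^*(\Omega+r^{-1}Z^*Z)a$ over the vectors $a$ with $a_0=1$. The corresponding minimum for $G^{-1}$ is $1+\beta$. Therefore
\begin{equation}\label{eq-close}
|\beta^S-\beta|\le\varepsilon(1+\beta)\qquad\text{on }\mathcal A .
\end{equation}
On $\mathcal A$, the matrix $\Omega+r^{-1}Z^*Z$ is positive definite. The columns of $X$ outside $S$ are then linearly independent, so the event $\mathcal E$ of Lemma~\ref{lem-null} holds with $d=\nu+|S|$. Let $U$ be a matrix whose columns form an orthonormal basis of the range of $\Pi$, chosen as a function of the columns of $X$ outside $S$. Put $\gamma_k=U^*x_k$. Minimizing first over the coordinates outside $S$, and then over those in $S$, gives
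\[
\beta^S=\gamma_0^*\Big(\frac sK\sum_{k\in S}\gamma_k\gamma_k^*+r\Big)^{-1}\gamma_0 .
\]

\medskip\noindent\emph{Step 2: the reduced model is Gaussian.}
Write $\approx$ when the supremum over $x>0$ of the difference tends to zero as $K\to\infty$ and then $s\to\infty$. For fixed $s$, the variable $|S|$ is tight. Moreover, $d\ge1$ with probability tending to one in this iterated limit.

Fix $d\ge1$ and any sequence of sets $S$ of cardinality $d-\nu$. Put $\bar\sigma_k^2=\sum_n\pi_n\sigma_{nk}^2$. Given the columns of $X$ outside $S$, the vectors $\gamma_k/\bar\sigma_k$ for $k\in S\cup\{0\}$ are independent and centered, with zero pseudo-covariance. Each is a sum of $N$ independent terms whose fourth moments add up to at most $C\sum_n\Pi_{nn}^2$. By Lemma~\ref{lem-null}, in probability on $\mathcal E$, this bound tends to zero and the covariances $U^*D_kU/\bar\sigma_k^2$ tend to $I_d$. By Lyapunov's theorem, the conditional joint law of these vectors tends to the standard complex Gaussian law.

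The event $\{\beta^S\le t\}$ has the form $\{\phi\le0\}$, where $\phi$ is a nonzero real polynomial of degree at most $2d$ in the real coordinates of these vectors. Weak convergence to a law with a density is uniform over all such events. Indeed, normalize the coefficients of a sequence of polynomials and extract a convergent subsequence. The limit is a nonzero polynomial, so its zero set is negligible.

We may therefore use \eqref{eq-gsc} with $v_0=\bar\sigma_0^2$, $v_k=s\bar\sigma_k^2/K$ and $t=x\bar\beta$. Note that $\bar\beta=\bar\sigma_0^2m/r$, and put $b_k=\bar\sigma_k^2m/r=1/p_k-1$. Since $d=\nu+|S|$, the right side of \eqref{eq-gsc} is
\[
\PP\Big(\cP(mx)-\sum_{k\in S}(1-J_k)\ge\nu\Big),\qquad \EE(1-J_k)=\frac1{1+xb_ks/K}.
\]
After averaging over $S$, the sum becomes a sum of $K$ independent Bernoulli variables with means $\vartheta_k=1/(K/s+xb_k)$. By Le Cam's inequality, its total variation distance to the Poisson law with mean $\vartheta=\sum_k\vartheta_k$ is at most $\sum_k\vartheta_k^2\le s^2/K$. Consequently,
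\[
\PP(\beta^S\le x\bar\beta)\approx\Psi_\nu(mx,\vartheta).
\]

\medskip\noindent\emph{Step 3: identification of the mean.}
Let $\mu=\sum_k1/(xb_k)$. Since $p_k\le C/K$, we have $\mu=(\tilde m/x)(1+O(1/K))$. The $b_k$ are mutually comparable, so
\[
\frac\mu{1+C\mu/s}\le\vartheta\le\mu .
\]
If $\tilde m/x\le s^{1/3}$, then $|\vartheta-\tilde m/x|\le Cs^{-1/3}+o(1)$. This also bounds the total variation distance between the two Poisson laws. If $\tilde m/x>s^{1/3}$, then $\vartheta\ge cs^{1/3}$ and $mx\le Cs^{-1/3}$. In that range, $\Psi_\nu(mx,\vartheta)$ and $F(x)$ are both uniformly small for large $s$. Hence
\begin{equation}\label{eq-sampled}
\PP(\beta^S\le x\bar\beta)\approx F(x).
\end{equation}

\medskip\noindent\emph{Step 4: return to $\beta$.}
Put $a=mx$, $b=\tilde m/x$ and $R=\cP(a)-\cP'(b)$. Then
\[
xF'(x)=a\,\PP(R=\nu-1)+b\,\PP(R=\nu),\qquad \PP(R=j)\le(1+a+b)^{|j|}\exp(ab-a-b).
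\]
Since $ab=m\tilde m\le C$, the function $xF'(x)$ is bounded, uniformly in $x$ and $K$. For $x\bar\beta\ge1$, inequality \eqref{eq-close} shows that, on $\mathcal A$,
\[
\beta^S\le(1-2\varepsilon)x\bar\beta\ \Longrightarrow\ \beta\le x\bar\beta\ \Longrightarrow\ \beta^S\le(1+2\varepsilon)x\bar\beta .
\]
Use \eqref{eq-sampled}, and let $K\to\infty$, $s\to\infty$ and $\varepsilon\to0$, in this order. This proves the theorem uniformly over $x\ge1/\bar\beta$. By Lemma~\ref{lem-size}, $m/\bar\beta\asymp r\to0$ and $\tilde m\bar\beta\asymp K$, so $F(1/\bar\beta)\to0$. Monotonicity then covers $x<1/\bar\beta$. \qed

\subsection{Proof of Theorem~\ref{th-clt}, part 3), and of Corollary~\ref{cor}}

If $M\not\to\infty$, choose a subsequence along which $M$ is bounded, $\nu$ is constant and $m\tilde m\to\omega\in[0,\infty)$. For $t>0$, Theorem~\ref{th-poisson} gives
\[
\PP\Big(\frac{m\beta}{\bar\beta}\le t\Big)\to\Psi_\nu(t,\omega/t)\quad\text{if }\nu\ge1,\qquad
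\PP\Big(\frac\beta{\tilde m\bar\beta}\le t\Big)\to\Psi_\nu(\omega t,1/t)\quad\text{if }\nu\le0 .
\]
Each limit is continuous in $t$, tends to $0$ as $t\to0$, and tends to $1$ as $t\to\infty$. It defines a nondegenerate law on $(0,\infty)$. By the convergence of types theorem, no affine normalization of $\beta$ converges to $\mathcal N(0,1)$. This proves part 3).

In the setting of the corollary, $m\tilde m\asymp K^2\rho\to0$, so $\omega=0$. If $\nu\ge1$, then also $m\to\nu$. The two limits become $\PP(\cP(t)\ge\nu)$ and $\PP(\cP(1/t)\le-\nu)$. The first is the distribution function of a Gamma variable with shape $\nu$. The second is that of the reciprocal of a Gamma variable with shape $1-\nu$. \qed

\section{Conclusion}

Under {\bf A1}--{\bf A3}, the SNR of the Wiener receiver is asymptotically Gaussian exactly when $|N-K|+K\sqrt\rho\to\infty$. Near full load and at low noise, its outage probability is approximated by a universal formula in $N-K$, $\bar\beta_K$ and $\rho\tr T$. We have not addressed rates of convergence, nor the location of the threshold for profiles with zero entries.

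\end{document}
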